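# A short proof that constant interval varextropy characterizes the exponential distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini, Ghafouri and Goodarzi showed that a lifetime with a positive differentiable density on $(0,\infty)$ is exponential if its interval varextropy is constant. Their argument passes through generalized failure rates and an earlier characterization by interval extropy. In this note, the theorem is obtained from the definition by two differentiations and one limit. The proof identifies the rate and does not use the derivative of the density. The same calculation determines all densities with constant interval varextropy. Finally, direct proofs are given for the almost sure consistency of three estimators of this measure.

## 1. Introduction and Preliminaries

Many measures of uncertainty, beginning with the entropy of Shannon (1948), are averages of a function of the density. Throughout, $X$ is a non-negative random variable with density $f$ and distribution function $F$. Lad et al. (2015) studied the extropy
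$$J(X)=E\Big(-\frac12 f(X)\Big)=-\frac12\int_0^\infty f^2(x)\,dx,$$
and Vaselabadi et al. (2021) studied the corresponding variance $\operatorname{Var}(-\frac12 f(X))$, called the varextropy.

For a lifetime known to lie between $s$ and $t$, Buono et al. (2023) defined the interval extropy
$$IJ(s,t)=-\frac{1}{2(F(t)-F(s))^2}\int_s^t f^2(x)\,dx.$$
They compared it with the generalized failure rates of Navarro and Ruiz (1996),
$$h_1(s,t)=\frac{f(s)}{F(t)-F(s)},\qquad h_2(s,t)=\frac{f(t)}{F(t)-F(s)}.$$
By their Theorem 4, a strictly positive differentiable density on $(0,\infty)$ is exponential exactly when
$$IJ(s,t)=-\frac14\big(h_1(s,t)+h_2(s,t)\big)\tag{1.1}$$
for all $0<s<t<\infty$.

Zamini et al. (2024) introduced the interval varextropy $IV(s,t)$, which is the varextropy of $(X\mid s<X<t)$. Their Theorem 3 states that a strictly positive differentiable density on $(0,\infty)$ with constant $IV$ is exponential. We take this characterization as the main theorem of their paper.

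Their proof, the only earlier one known to us, has two stages. First, they differentiate $IV=v$ in each endpoint. The resulting equations can be written as $(IJ+h_i/2)^2=3v$, $i=1,2$, and their difference is
$$(h_1-h_2)\Big(IJ+\frac{h_1+h_2}{4}\Big)=0.$$
This leads to (1.1), which is their Theorem 2, although pairs with $f(s)=f(t)$ need a further argument. Second, they invoke the theorem of Buono et al., whose proof differentiates (1.1) twice more to show that $f'/f$ is constant.

The proof given here needs two differentiations instead of four. It has no system of equations, no exceptional case and no auxiliary characterization, and $f'$ never appears. Once denominators are cleared, the mixed derivative of the hypothesis is a perfect square, and a constant failure rate can be read from it.

Two earlier ideas are related to this proof. Di Crescenzo and Paolillo (2021, Proposition 3.1 and Theorem 3.1) obtained a square by differentiating a constant residual varentropy. Buono et al. differentiated in one endpoint and then in the other, starting from (1.1).

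In Section 2, we prove the characterization and extend it to arbitrary densities. Section 3, which is not needed for these results, treats the consistency theorems of Zamini et al. Some concluding remarks are given in Section 4.

## 2. Interval Varextropy Measure

Put
$$M_k=M_k(s,t)=\int_s^t f^k(x)\,dx,\qquad k=1,2,3,$$
so that $M_1=F(t)-F(s)$. Let $D=\{(s,t)\in\mathbb R_+^2:F(s)<F(t)\}$. For $(s,t)\in D$, the interval varextropy is
$$IV(s,t)=\operatorname{Var}\Big(-\frac{f(X)}{2M_1}\,\Big|\,s<X<t\Big)=\frac{M_1M_3-M_2^2}{4M_1^4}.\tag{2.1}$$
A finite value of $IV$ is understood to mean that $M_2$ and $M_3$ are finite.

**Example 2.1.** Let $X\sim Exp(\lambda)$, and write $\alpha=e^{-\lambda s}$ and $\beta=e^{-\lambda t}$. Then $M_k=\lambda^{k-1}(\alpha^k-\beta^k)/k$, so $M_1M_3-M_2^2=\lambda^2(\alpha-\beta)^4/12$. Hence $IV(s,t)=\lambda^2/48$. The additional factor $(\alpha+\beta)^2/(\alpha-\beta)^2$ in Example 2.1 of Zamini et al. (2024) should therefore be deleted.

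### 2.1. Some Characterizations by Interval Varextropy

The next theorem contains Theorem 3 of Zamini et al. (2024), since a differentiable density is continuous.

**Theorem 1.** *Let $f$ be continuous and strictly positive on $(0,\infty)$. If $IV(s,t)=v\ge0$ for all $0<s<t<\infty$, then $v>0$ and $X$ is exponential with rate $\lambda=\sqrt{48v}$.*

**Proof.** By (2.1), the hypothesis is
$$M_1M_3-M_2^2=4vM_1^4.\tag{2.2}$$
We have $\partial M_k/\partial t=f^k(t)$ and $\partial M_k/\partial s=-f^k(s)$. Differentiate (2.2) in $t$ and divide by $f(t)$:
$$M_3-2f(t)M_2+f^2(t)M_1=16vM_1^3.\tag{2.3}$$
Differentiate (2.3) in $s$ and divide by $-f(s)$:
$$\big(f(s)-f(t)\big)^2=48v\,\big(F(t)-F(s)\big)^2.\tag{2.4}$$
Since $f$ is integrable, $f(t)\to0$ along some sequence $t\to\infty$. Passing to the limit along this sequence and taking square roots gives
$$f(s)=\lambda\big(1-F(s)\big),\qquad s>0.$$
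Thus $\lambda>0$, and $e^{\lambda s}(1-F(s))$ has derivative zero. As $F(0)=0$, we obtain $1-F(s)=e^{-\lambda s}$. $\square$

**Remark 1.** The square in (2.4) is explained by the classical identity of Lagrange, in its integral form
$$M_1M_3-M_2^2=\iint_{s<x<y<t}\big(f(x)-f(y)\big)^2f(x)f(y)\,dx\,dy.$$
The two differentiations recover the integrand at the corner $(s,t)$ of the triangle.

The same calculation works without continuity or positivity. Relation (1.1) then appears as a consequence of the characterization.

**Theorem 2.** *Let $f$ be any density on $(0,\infty)$, and let $v\ge0$. Then $IV=v$ on $D$ if and only if there are constants $c$ and $\theta$, with $\theta^2=48v$, such that*
$$f=c+\theta F\quad\text{almost everywhere on }\{f>0\}.\tag{2.5}$$
*In this case, (1.1) holds whenever $0<s<t$ and $f$ is continuous and positive at $s$ and at $t$.*

**Proof.** Suppose that $IV=v$ on $D$. Then (2.2) holds for all $0<s<t$, because both sides vanish when $M_1=0$.

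Let $A$ be the set of $x>0$ such that $f(x)>0$ and the indefinite integral of $f^k$ has derivative $f^k(x)$ at $x$, for $k=1,2,3$. By Lebesgue's differentiation theorem, $A$ contains almost every point of $\{f>0\}$. It also contains every point at which $f$ is continuous and positive. The first differentiation above gives (2.3) for $t\in A$ and every $s\in(0,t)$. The second then gives (2.4) for $s,t\in A$.

If $v=0$, then $f$ is constant on $A$. If $v>0$, fix $x_0<x_1$ in $A$. Since $F'(x_0)>0$, we have $F(x_0)<F(x_1)$, and so $f(x_0)\ne f(x_1)$ by (2.4). Choose $\theta=\pm\sqrt{48v}$ and $c$ so that $c+\theta F$ agrees with $f$ at $x_0$ and $x_1$. For $x\in A$, (2.4) shows that $f(x)$ and $c+\theta F(x)$ have the same distance from $f(x_0)$ and the same distance from $f(x_1)$. They are therefore equal. In both cases $f=c+\theta F$ on all of $A$, which proves (2.5).

Conversely, assume (2.5), so that $f(X)=c+\theta F(X)$ almost surely. Given $s<X<t$, the variable $F(X)$ is uniform on $(F(s),F(t))$ and has variance $M_1^2/12$. Therefore
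$$IV(s,t)=\frac{\theta^2}{48},\qquad IJ(s,t)=-\frac{(c+\theta F(s))+(c+\theta F(t))}{4M_1}.$$
For $s,t\in A$, the second formula is (1.1). $\square$

**Remark 2.** If $\{f>0\}$ is an interval, then (2.5) says that $f$ is almost everywhere proportional to $e^{\theta x}$ on it. The case $v=0$ is the uniform distribution. Some restriction on the endpoints in (1.1) is necessary. For $X$ uniform on $(1,2)$ and $(s,t)=(1/2,3)$, we have $h_1=h_2=0$ but $IJ=-1/2$.

## 3. Consistency of Some Estimators for the Interval Varextropy

In this section, we give direct proofs for the estimators in Theorems 6–8 of Zamini et al. (2024). The methods are standard, and no novelty is claimed for them. The limit theorem for spacings, which Zamini et al. quote and we prove, is due to van Es (1992). The reduction to uniform spacings is the usual one in that literature, and the treatment of the kernel bias goes back to Parzen (1962).

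Let $X_1,X_2,\dots$ be independent copies of $X$, with empirical distribution function $F_n$. Fix $(s,t)\in D$ with $s>0$, and put $I=[s,t]$ and $P_n=F_n(t)-F_n(s)$. Each of the three estimators has the form
$$\frac{P_nS_{n,2}-S_{n,1}^2}{4P_n^4}.$$
Since $P_n\to M_1>0$ a.s., it converges a.s. to $IV(s,t)$ as soon as
$$S_{n,k}\to\int_I f^k\,dF=M_{k+1}\quad\text{a.s.},\qquad k=1,2.\tag{3.1}$$

We use the following consequence of Bernstein's inequality (see Boucheron et al., 2013, Chapter 2). If $Y$ is a finite sum of independent variables with values in $[0,B]$ and $EY\le\mu$, then
$$P(|Y-EY|\ge u)\le2\exp\Big(-\frac{u^2}{2B(\mu+u)}\Big),\qquad u>0.\tag{3.2}$$

**• First Estimator**

Write $X_{1:n}<\dots<X_{n:n}$ for the order statistics. For $1\le j\le n-m$, put
$$L_j=[X_{j:n},X_{j+m:n}),\qquad w_j=\tfrac12\big(\mathbf 1_I(X_{j:n})+\mathbf 1_I(X_{j+m:n})\big).$$
With $|L_j|$ denoting length, the estimator $IV_{mn}$ corresponds to
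$$S_{n,k}=\frac1{n-m}\sum_{j=1}^{n-m}w_j\Big(\frac{m}{(n+1)|L_j|}\Big)^k.$$

**Theorem 3.** *If $f$ is bounded, $m/\log n\to\infty$ and $m/n\to0$, then $IV_{mn}(s,t)\to IV(s,t)$ a.s.*

**Proof.** Let $p_j=\int_{L_j}f(x)\,dx$. Uniform spacings are exchangeable, so $p_j$ is distributed as the $m$th smallest of $n$ independent uniform variables on $(0,1)$. Thus $P(p_j\le p)=P(\operatorname{Bin}(n,p)\ge m)$. For $0<\varepsilon<1$ and large $n$, taking $p=(1\pm\varepsilon)m/n$ and using (3.2) gives
$$P\Big(\max_j|np_j/m-1|>\varepsilon\Big)\le4n\,e^{-\varepsilon^2m/6}.$$
The right side is summable. By the Borel–Cantelli lemma and the Glivenko–Cantelli theorem, almost surely $\max_j|np_j/m-1|\to0$ and $F_n\to F$ uniformly. Fix such an outcome. Then
$$S_{n,k}=(1+o(1))\int g_n\,dF,\qquad g_n(x)=\frac1m\sum_{j:\,x\in L_j}w_j\Big(\frac{p_j}{|L_j|}\Big)^k.$$
A point $x$ lies in $L_j$ exactly when $j\le nF_n(x)<j+m$. The sum therefore has at most $m$ terms, and $0\le g_n\le\|f\|_\infty^k$.

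For $dF$-almost every $x$, we have $x\notin\{s,t\}$ and $F'(x)=f(x)>0$. At such a point, $F(x-\delta)<F(x)<F(x+\delta)$ for every $\delta>0$. In particular $0<F(x)<1$, so the sum eventually has exactly $m$ terms. Since $\max_jp_j\to0$, the intervals $L_j$ containing $x$ shrink to $x$ uniformly in $j$. Hence, uniformly over these intervals, $p_j/|L_j|\to f(x)$ and $w_j\to\mathbf 1_I(x)$. Thus $g_n(x)\to f^k(x)\mathbf 1_I(x)$, and dominated convergence gives (3.1). $\square$

**• Second and Third Estimators**

For a probability density $K$ and a bandwidth $b=b_n>0$, put
$$f_n(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big).$$
The estimator $\widetilde{IV}$ corresponds to $S_{n,k}=\int_If_n^{k+1}\,dx$, and $\widehat{IV}$ corresponds to $S_{n,k}=\int_If_n^k\,dF_n$.

**Theorem 4.** *Let $f$ be bounded and continuous on $(0,\infty)$, and let $K$ be bounded. If $b\to0$ and $nb/\log n\to\infty$, then $\widetilde{IV}(s,t)$ and $\widehat{IV}(s,t)$ both converge a.s. to $IV(s,t)$.*

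**Proof.** By dominated convergence,
$$\sup_{x\in I}|Ef_n(x)-f(x)|\le\int K(u)\sup_{x\in I}|f(x-bu)-f(x)|\,du\to0.$$
Apply (3.2) to $Y=nbf_n(x)$, with $B=\sup K$ and $\mu=nb\|f\|_\infty$. For each $\varepsilon>0$, there is $\gamma>0$ such that, for large $n$,
$$\sup_{x\in I}P\big(|f_n(x)-f(x)|>\varepsilon\big)\le2e^{-\gamma nb}\le n^{-5}.\tag{3.3}$$

For large $n$, we also have $|f_n-f|\le\max(B/b,\|f\|_\infty)\le n$. Therefore
$$E\int_I|f_n-f|^3\,\mathbf 1_{\{|f_n-f|>\varepsilon\}}\,dx\le(t-s)n^{-2}.$$
This is summable, so $\limsup_n\int_I|f_n-f|^3\,dx\le\varepsilon^3(t-s)$ a.s. Hence $f_n\to f$ a.s. in $L^3(I)$, and so also in $L^2(I)$. This proves (3.1) for $\widetilde{IV}$.

Replacing $X_i$ by $x$ changes $f_n(x)$ by at most $B/(nb)$, which tends to zero. Conditioning on $X_i$ and using (3.3), we obtain, for large $n$ and every $i\le n$,
$$P\big(X_i\in I,\ |f_n(X_i)-f(X_i)|>2\varepsilon\big)\le n^{-5}.$$
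By a union bound and the Borel–Cantelli lemma, $\max_{i\le n}\mathbf 1_I(X_i)|f_n(X_i)-f(X_i)|\to0$ a.s. Since $f$ is bounded, $\int_If_n^k\,dF_n-\int_If^k\,dF_n\to0$ a.s. The strong law of large numbers now proves (3.1) for $\widehat{IV}$. $\square$

**Remark 3.** Theorem 3 has the hypotheses of Theorem 6 of Zamini et al. The conditions on $f$ in their Theorems 7 and 8, and the bandwidth conditions in their Theorem 7, imply those of Theorem 4. We have added two hypotheses, because those two statements fail as printed.

1. They do not state that $K$ is bounded, although their uniform estimate for $f_n-f$ requires it. For $K(u)=\frac14|u|^{-1/2}$ on $0<|u|<1$, both integrals defining $\widetilde{IV}$ are infinite once an observation falls in $I$.
2. Their Theorem 8 asks only that $b\to0$. Take $X\sim Exp(1)$, the Epanechnikov kernel and $b=n^{-4}$. The probability that two of the first $n$ observations lie within $b$ of each other is at most $n^{-2}$. So, almost surely for large $n$, all the values $f_n(X_i)$ are equal and $\widehat{IV}=0$, whereas $IV=1/48$.

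## 4. Concluding Remarks

In this note, constant interval varextropy was reduced by one mixed derivative to the relation $|f(s)-f(t)|=\sqrt{48v}\,|F(s)-F(t)|$. For a positive density on $(0,\infty)$, sending one endpoint to infinity gives a constant failure rate, and hence the theorem of Zamini et al. For an arbitrary density, the same relation shows that $f$ is an affine function of $F$ almost everywhere on $\{f>0\}$. The consistency of the three estimators was also proved directly, with two hypotheses supplied for the kernel estimators.
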